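# One Extra Production Makes Simple Deterministic Grammars Hard to Learn from Membership and Extended Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishizaka (1990) proved that simple deterministic languages can be learned in polynomial time from membership queries and extended equivalence queries. We show that the theorem fails if the target grammar may have one additional production, usable only in the first step of a derivation. For such targets with $n$ nonterminals over a binary alphabet, a learner needs $n^{\Omega(n)}$ queries if its conjectures are context-free grammars of size at most $2^{n^d}$, for any fixed $d$. Exhaustive search is therefore optimal up to the constant in the exponent. The bound needs no complexity assumption and applies to randomized learners that receive shortest counterexamples of polynomial length. It also covers conjectures that are nonerasing multiple context-free grammars with at most $2^{n^d}$ rules and $n^d$ variables per rule. Each hard target is the union of two simple deterministic languages, one of which is fixed and known to the learner.

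**Keywords.** Language learning, Query complexity, Simple deterministic languages, Ambiguity.

## 1. Introduction

This paper asks how much nondeterminism can be added to simple deterministic grammars (SDGs) before they cease to be learnable. In an SDG, the next terminal determines each step of a left-most derivation. Ishizaka (1990) gives a polynomial time algorithm that learns the languages of these grammars, the simple deterministic languages (SDLs). He observes that his method does not apply to ambiguous grammars, and he asks for more general methods.

We study the smallest departure from his setting. A *forked grammar* is an SDG except that its start symbol has two productions beginning with the same terminal. A derivation makes one binary choice and is deterministic afterwards. We prove that this one choice raises the number of queries from polynomial to $n^{\Theta(n)}$, where $n$ is the number of nonterminals, even when conjectures of size $2^{n^d}$ are allowed.

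The result limits both of the distinctive features of Ishizaka's algorithm. The first is that it dispenses with the nonterminal membership queries of Angluin (1987a). Our hard targets become learnable in polynomial time if such queries are allowed for just one more nonterminal, so they cannot be dispensed with here. The second is that its conjectures may lie outside the target class. For forked grammars, polynomial time learning remains impossible even with multiple context-free conjectures of any fixed width.

Earlier negative results are of a different kind. Angluin (1990) proves that context-free grammars cannot be learned in polynomial time from equivalence queries alone. Andreas (2012) allows membership queries, but confines conjectures to a parametric family whose members each generate one string. Angluin and Kharitonov (1995) allow membership queries and arbitrary efficient hypotheses. Under cryptographic assumptions, they prove hardness for context-free grammars and for finite unions of deterministic finite automata (DFAs). Attias, Reyzin, Srebro and Vardi (2025) obtain further conditional results for regular expressions and nondeterministic automata. These conditional results bound computation rather than queries. They also need an unbounded amount of nondeterminism, since a union of a fixed number of DFAs is learnable by the algorithm of Angluin (1987b). Our bound is unconditional, is tight in the order of its exponent, and uses a union of two languages.

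Several ingredients come from earlier work. Making malformed inputs positive, so that querying them reveals nothing, is an idea of Angluin and Kharitonov. Friedman (1976) encodes computations in the difference of two SDLs to prove their inclusion problem undecidable, and our mirrored layout is in the manner of Baker and Book (1974). Answering queries according to a language with no small description is the certificate method of Hegedűs (1995) and of Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins (1996). Filmus (2011) and Mengel and Vinall-Smeeth (2024) bound the size of grammars by exchanging parts of derivation trees. We combine such exchanges with a search for two inputs that are never compared, as in Yao and Rivest (1978). What we add is a family of $n^{\Omega(n)}$ small forked grammars, almost all of which agree on any given string, whose majority language has no small grammar.

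## 2. Preliminaries

We follow the terminology of Ishizaka (1990). The empty string is $\epsilon$, the reversal of $y$ is $y^R$, and $\triangle$ denotes symmetric difference. Logarithms are to base 2.

### 2.1. SDGs and forked grammars

A context-free grammar (CFG) $G=(N,\Sigma,P,S)$ is in *2-standard form* if every production is $A\to a\alpha$ with $a\in\Sigma$, $\alpha\in N^*$ and $|\alpha|\le 2$. Such a grammar is an *SDG* if it has at most one production for each pair $(A,a)$. The *size* of a CFG is $|N|+|\Sigma|+|P|$ plus the total length of its right-hand sides.

A grammar in 2-standard form is *forked* if

1. $S$ occurs on no right-hand side and has exactly two productions, $S\to aS_1$ and $S\to aS_2$;
2. for every $A\ne S$ and every terminal $b$, there is at most one production $A\to b\alpha$.

Deleting either production of $S$ leaves an SDG. The language of a forked grammar is the union of the SDLs $aL(S_1)$ and $aL(S_2)$, which we call its *branches*. No string has more than two left-most derivations.

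### 2.2. Conjectures

Our lower bound holds for a class of conjectures wider than the CFGs. A *multiple context-free grammar* (MCFG; Seki, Matsumura, Fujii & Kasami, 1991) has nonterminals that derive tuples of strings. Each nonterminal has a fixed positive dimension, and the start symbol has dimension 1. A rule has the form

$$A(t_1,\ldots,t_e)\leftarrow B_1(\bar\xi_1),\ldots,B_k(\bar\xi_k)\qquad(k\ge0),$$

where the $\bar\xi_i$ are tuples of variables, all distinct, and the $t_i$ are strings of terminals and these variables. If each $B_i$ derives a tuple, then $A$ derives the tuple obtained by substitution. All our MCFGs are *nonerasing*: each variable occurs exactly once in $t_1\cdots t_e$. The *width* of an MCFG is the largest number of variables in a rule.

A conjecture is *$(n,d)$-bounded* if it is a CFG of size at most $2^{n^d}$, or an MCFG with at most $2^{n^d}$ rules and width at most $n^d$. Splitting long right-hand sides turns a CFG of size $s$ into an MCFG with at most $s$ rules and width at most 2. Hence the proofs need only treat MCFGs.

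### 2.3. Types of queries

Let $L$ be the target language. A *membership query* asks whether a given string belongs to $L$. An *extended equivalence query* presents a conjecture $H$. The teacher answers *yes* if $L(H)=L$, and otherwise returns a *counterexample* in $L(H)\triangle L$. Ishizaka takes $H$ to be any CFG in 2-standard form, and we allow the conjectures of Section 2.2 as well. We regard the learner's output as its last query, so it succeeds only when it receives *yes* to a conjecture.

A learner runs in *polynomial time* if, at every moment, its running time is bounded by a fixed polynomial in two quantities: the number of nonterminals of a smallest target grammar, and the length of the longest counterexample received so far.[1]

**PROPOSITION 1** (Ishizaka, 1990, Theorem 6). SDLs are learnable in polynomial time from membership queries and extended equivalence queries with conjectures in 2-standard form.

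Two upper bounds for forked grammars follow easily.

**PROPOSITION 2.** A forked grammar over $\{0,1\}$ with $n$ nonterminals can be learned with $n^{O(n)}$ equivalence queries, each presenting a forked grammar with at most $n$ nonterminals.

*Proof.* Up to renaming, there are $k^{O(k)}$ forked grammars with $k$ nonterminals. Try them all in order of increasing $k$. ∎

**PROPOSITION 3.** Forked grammars are learnable in polynomial time from extended equivalence queries and membership queries for each branch separately.

*Proof.* Run one copy of the algorithm of Proposition 1 for each branch. When both copies have a conjecture pending, present a grammar for the union of the two conjectured languages. A counterexample for the union is a counterexample for at least one copy. Find such a copy by parsing and by membership queries, and resume it with that counterexample. Each copy sees a legal sequence of answers, so the total time is polynomial. ∎

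## 3. The lower bound

Our main result is the following.

**THEOREM 4.** There are an SDL $D\subseteq\{0,1\}^+$ and a constant $\gamma>0$ with the following property. Fix an integer $d\ge1$. For every sufficiently large $n$, there are a finite family of target languages, a teacher for each target, and a number $\ell$ bounded by a polynomial in $n$ (depending on $d$), such that:

1. Each target is generated by a forked grammar with at most $n$ nonterminals, one of whose branches is $D$.
2. Each teacher answers correctly and always returns a shortest counterexample.
3. Let any learner, possibly randomized, be run on a uniformly random target from the family. With probability at least $1-n^{-\gamma n}$, the following holds. As long as the learner has made at most $n^{\gamma n}$ queries and all its conjectures have been $(n,d)$-bounded, each conjecture is answered with a counterexample of length at most $\ell$.

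The learner may know the family, use unlimited computation, and query strings of any length. Together with Proposition 2, the theorem shows that $n^{\Theta(n)}$ queries are necessary and sufficient with $(n,d)$-bounded conjectures.

**COROLLARY 5.** Forked grammars over $\{0,1\}$ are not learnable in polynomial time from membership queries and extended equivalence queries. This holds whether the conjectures are arbitrary CFGs or MCFGs of any fixed width.

### 3.1. An outline of the construction

The unknown branch runs a finite automaton over a string that claims to describe a sequence of rows. The fixed branch $D$ covers all such strings in which consecutive rows do not fit together. The behavior of the automaton is therefore visible only on consistent sequences (Section 3.2).

The consistent sequences of interest describe polynomials $x_1,\ldots,x_p$ over a finite field. The automaton holds a secret field element $h$ of $\Theta(n\log n)$ bits, and it accepts when $x_1+\cdots+x_p$ vanishes at $h$. On any one string, almost every $h$ gives the same answer as testing whether the sum is the zero polynomial (Section 3.3).

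No bounded conjecture can perform that test exactly (Section 3.4). The teacher can thus keep answering according to the exact test, and each answer excludes only a tiny fraction of the secrets (Section 3.5).

### 3.2. Hiding inconsistent strings

Let $\Gamma$ be a finite alphabet containing 0 and 1. It will be fixed in Section 3.3, independently of $n$ and $d$. Let $\Gamma'=\Gamma\cup\{/\}$, where $/$ is a new separator, and let $\Delta=\Gamma'\times(\Gamma'\cup\{\epsilon\})$. For $X\in\Delta^*$, let $up(X)$ and $low(X)$ be the concatenations of the first and of the second components. Note that $|low(X)|\le|up(X)|$.

Let $\vdash,\#,\diamond,\dashv$ be new letters. If $up(X)^R=y_1\cdots y_k$, put

$$\langle X\rangle\;=\;{\vdash}\,X\,\#\,y_1{\diamond}\,y_2{\diamond}\cdots y_k{\diamond}\,{\dashv}.$$

Let $D'$ be the language of the following SDG with start symbol $S_1$, where $a$ and $b$ range over $\Gamma'$:

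$$
\begin{aligned}
&S_1\to{\vdash}\,BZ,\\
&B\to(a,b)\,BP_b,\qquad B\to(a,\epsilon)\,B,\qquad B\to\#,\\
&P_b\to bF,\qquad P_b\to a\ \ (a\ne b),\qquad P_b\to{\diamond}\,Y,\\
&F\to\diamond,\qquad Y\to a,\\
&Z\to{\diamond}\,W,\qquad W\to aW,\qquad W\to{\diamond}\,W,\qquad W\to{\dashv}.
\end{aligned}
$$

An SDG has no state in which to remember a mismatch. This one records a mismatch by falling one letter behind in the input.

**LEMMA 6.** For every $X\in\Delta^*$, $\langle X\rangle\in D'$ if and only if $low(X)$ is not a suffix of $up(X)$.

*Proof.* Let $low(X)^R=b_1\cdots b_t$ and $up(X)^R=y_1\cdots y_k$, so that $t\le k$. After the prefix ${\vdash}X\#$, the pending nonterminals are $P_{b_1}\cdots P_{b_t}Z$.

We claim that $P_{b_1}\cdots P_{b_i}$ consumes $y_1{\diamond}\cdots y_i{\diamond}$ if $y_1\cdots y_i=b_1\cdots b_i$, and otherwise consumes that string without its last $\diamond$. This follows by induction on $i$. If there has been no earlier mismatch, then $P_{b_i}$ faces $y_i$. It consumes $y_i\diamond$ if $y_i=b_i$, and $y_i$ alone if not. If there has been an earlier mismatch, then $P_{b_i}$ faces $\diamond$ and consumes ${\diamond}y_i$.

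Thus $Z$ faces $\diamond$ exactly when there has been a mismatch. In that case it derives the rest of the input. Otherwise it has no applicable production. ∎

A *tableau* is a nonempty sequence $\tau=(c_1,\ldots,c_k)$ of strings in $\Gamma^+$ of equal length, called *rows*. Let $X(\tau)\in\Delta^*$ be obtained by writing $/c_1/c_2\cdots/c_k$ above $/c_2\cdots/c_k$, aligned at the left, with $\epsilon$ below the remaining letters. An automaton reading $X(\tau)$ sees each row except the last in parallel with the next row.

Fix an injective binary code of constant length for all the terminals above, extended to strings, and define

$$D=0\cdot code(D'),\qquad \omega(\tau)=0\cdot code(\langle X(\tau)\rangle).$$

**LEMMA 7.** The language $D$ is an SDL, and it contains no string $\omega(\tau)$. For every DFA $\mathcal A$ over $\Delta$ with $q$ states, the language

$$D\cup\{\omega(\tau)\mid \tau\text{ is a tableau and }\mathcal A\text{ accepts }X(\tau)\}$$

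is generated by a forked grammar with $O(q)$ nonterminals that has $D$ as a branch.

*Proof.* Consider the fixed regular language

$$\Phi=\big((/,/)(\Gamma\times\Gamma)^+\big)^*\,(/,\epsilon)(\Gamma\times\{\epsilon\})^+,$$

which contains every $X(\tau)$. For $X\in\Phi$ we have $up(X)=/u_1\cdots/u_k$ and $low(X)=/v_1\cdots/v_{k-1}$, with $u_i,v_i\in\Gamma^+$ and $|v_i|=|u_i|$. Counting separators shows that $low(X)$ is a suffix of $up(X)$ exactly when $v_i=u_{i+1}$ for all $i<k$. By Lemma 6, for $X\in\Phi$,

$$\langle X\rangle\notin D'\iff X=X(\tau)\text{ for some tableau }\tau.\tag{1}$$

Take a DFA with $O(q)$ states for $L(\mathcal A)\cap\Phi$, with initial state $\sigma_0$. Introduce a nonterminal $[\sigma]$ for each state $\sigma$, and the productions

$$
\begin{aligned}
&S_2\to{\vdash}\,[\sigma_0]\,T,\qquad T\to{\dashv},\qquad U_a\to aF\quad(a\in\Gamma'),\\
&[\sigma]\to(a,b)\,[\sigma']\,U_a\quad\text{if the DFA moves from $\sigma$ to $\sigma'$ on $(a,b)\in\Delta$},\\
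&[\sigma]\to\#\quad\text{if $\sigma$ is accepting}.
\end{aligned}
$$

With $F\to\diamond$, these form an SDG for $E'=\{\langle X\rangle\mid X\in L(\mathcal A)\cap\Phi\}$. By (1), $E'-D'$ consists exactly of the strings $\langle X(\tau)\rangle$ for which $\mathcal A$ accepts $X(\tau)$.

To pass to the binary alphabet, replace each nonterminal $A$ by nonterminals $A_u$, one for each proper prefix $u$ of a codeword, with $A_\epsilon=A$. For a bit $b$, include $A_u\to bA_{ub}$ if $ub$ is again a proper prefix. Include $A_u\to b\alpha$ if $ub=code(a)$ and $A\to a\alpha$ was a production. This preserves determinism and 2-standard form, and it multiplies the number of nonterminals by a constant. Finally, add $S\to0S_1$ and $S\to0S_2$. ∎

### 3.3. Generating the targets

Fix $d\ge1$, and let $q=2^\nu$ be sufficiently large, with $q\ge d$. Put

$$r=q\nu,\qquad \kappa=5d+2,\qquad f=r^d,\qquad p=16(2r+3)f^3+1.$$

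Here $r$ will be the number of secret bits, $f$ the permitted width of conjectures, and $p$ the number of polynomials to be added.

Let $\mathbb F$ be the field with $2^r$ elements, with a basis $\beta_1,\ldots,\beta_r$ over $GF(2)$. Such a representation can be constructed deterministically in time polynomial in $r$ (Shoup, 1990). Let $V\subseteq\mathbb F[\xi]$ be the $\mathbb F$-linear span of the powers $\xi^e$ such that $e<2^{r/2}$ and the binary expansion of $e$ has exactly $\kappa$ ones. As a vector space over $GF(2)$, $V$ has dimension

$$m=r\binom{r/2}{\kappa}=\Theta(r^{5d+3}).$$

The polynomials $\beta_t\xi^e$ form a basis, which we list as $g_1,\ldots,g_m$.

These exponents are familiar from the cyclic description of Reed–Muller codes (MacWilliams & Sloane, 1977). They make evaluation a map of constant degree in the bits of the argument. Indeed, let $h=\sum_t h_t\beta_t$ with $h_t\in GF(2)$, and let $e=2^{k_1}+\cdots+2^{k_\kappa}$. Since squaring is additive,

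$$h^e=\sum_{t_1,\ldots,t_\kappa}h_{t_1}\cdots h_{t_\kappa}\;\beta_{t_1}^{2^{k_1}}\cdots\beta_{t_\kappa}^{2^{k_\kappa}}.$$

Hence the $j$-th coordinate of $g_a(h)$ is given by a polynomial $Q_{a,j}(h_1,\ldots,h_r)$ over $GF(2)$ with at most $r^\kappa$ monomials. For fixed $d$, all the $Q_{a,j}$ can be computed in time polynomial in $q$.

We write these polynomials as text. Since $r=q\nu$, we may index the bits of $h$ by pairs $(u,b)$ with $u\in\{0,1\}^\nu$ and $0\le b<\nu$. The *name* of $h_{u,b}$ is $u0^b1$. A monomial is written as the names of its variables followed by $+$. A polynomial is written as the concatenation of its monomials. For $1\le a\le m$, the $a$-th *record* is

$$?\ \circ Q_{a,1}\ \circ Q_{a,2}\ \cdots\ \circ Q_{a,r},$$

where $?$ and the marker $\circ$ are letters. A *segment* is the concatenation of the $m$ records. The *template* is the concatenation of $p$ segments.

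Fix a deterministic one-tape Turing machine $M$ that, on input $1^q01^d$, writes the template at the left end of its tape. It then puts a nonblank filler in every other cell that held input or has been visited, and halts on the first cell. One machine serves for all $q$ and $d$, and we choose it to run in time polynomial in $q$ for each fixed $d$.

Let $\Gamma$ consist of the tape symbols of $M$, the pairs of a state and a tape symbol, and three new letters $\top,\bot,\bullet$. A configuration is written as a row by attaching the state to the scanned cell. This fixes $\Gamma$, and hence $D$.

Call a tableau *legal* if it satisfies the following conditions.

- **(a)** The first row is the initial configuration of $M$ on $1^q01^d$, padded with blanks.
- **(b)** A nonhalting configuration is followed by its successor, with the head remaining inside the row.
- **(c)** A halting configuration contains no blank. The next row is obtained from it by erasing the state and replacing each $?$ by $\top$ or $\bot$.
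- **(d)** A row with no state and with some $\circ$ is followed by the row in which the first $\circ$ of every record has become $\bullet$.
- **(e)** A row is the last one if and only if it contains neither a state nor $\circ$.

Conditions (a)–(c) force the row length to be exactly the space used by $M$. The only freedom lies in the $pm$ choices in (c). Reading $\top$ as 1 and $\bot$ as 0, the choices in segment $i$ are the coordinates of an element $x_i\in V$ in the basis $g_1,\ldots,g_m$. Thus legal tableaux correspond bijectively to tuples $x=(x_1,\ldots,x_p)\in V^p$.

Write $\tau(x)$ for the tableau of $x$. It consists of the computation of $M$, followed by rows $z_0,\ldots,z_r$. In $z_j$, the first $j$ markers of each record are $\bullet$. Put $w(x)=\omega(\tau(x))$. The map $w$ is injective.

**LEMMA 8.** For each $h\in\mathbb F$ there is a DFA with $O(q)$ states that, for every tableau $\tau$, accepts $X(\tau)$ if and only if $\tau=\tau(x)$ for some $x$ with $(x_1+\cdots+x_p)(h)=0$. The implied constant does not depend on $d$.

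*Proof.* Each row is read in parallel with the next, and a step of $M$ can be verified in windows of three cells. So conditions (b)–(e) can be checked by a DFA of constant size. We take its product with a second DFA. The second DFA checks (a) on the first row, using $O(q+d)=O(q)$ states, and then runs the following evaluator.

Call an occurrence of a polynomial *active* if its marker is read as $(\circ,\bullet)$ and its record begins with $\top$. In each row, the evaluator adds up the values at $h$ of the active polynomials, and it rejects if the sum is not 0. When $z_{j-1}$ is read above $z_j$, this sum is

$$\sum_{i=1}^p\sum_{a=1}^m x_{i,a}\,Q_{a,j}(h_1,\ldots,h_r),$$

where $x_{i,a}$ is the $a$-th coordinate of $x_i$. This is the $j$-th coordinate of $(x_1+\cdots+x_p)(h)$. No other row has an active polynomial, so the evaluator performs the required test.

The evaluator keeps one bit each for the running sum, the current product, the letter of the current record, and whether the current polynomial is active. It must also turn the name $u0^b1$ into the bit $h_{u,b}$. It reads $u$ through a binary tree of $q-1$ states. On the last bit of $u$, it enters the state

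$$v=\sum_{b<\nu}h_{u,b}2^b\in\{0,\ldots,q-1\}.$$

Each following 0 replaces $v$ by $\lfloor v/2\rfloor$. On the final 1, the required bit is $v\bmod 2$. This takes $2q-1$ states, so the total is $O(q)$. ∎

For $h\in\mathbb F$, define

$$
\begin{aligned}
L_h&=D\cup\{w(x)\mid (x_1+\cdots+x_p)(h)=0\},\\
L_*&=D\cup\{w(x)\mid x_1+\cdots+x_p=0\}.
\end{aligned}
$$

The languages $L_h$ will be the targets. By Lemmas 7 and 8, there is an absolute constant $C$ such that each $L_h$ has a forked grammar with at most $Cq$ nonterminals and with $D$ as a branch.

**LEMMA 9.** Every string belongs to $L_h\triangle L_*$ for at most a fraction $2^{-r/2}$ of the elements $h\in\mathbb F$.

*Proof.* A string in $L_h\triangle L_*$ equals $w(x)$ for a unique $x$. The sum $x_1+\cdots+x_p$ is then a nonzero polynomial with $h$ as a root. Its degree is less than $2^{r/2}$, and $|\mathbb F|=2^r$. ∎

**LEMMA 10.** All strings $w(x)$ have the same length $\ell$, which is polynomial in $q$ for fixed $d$. Their positions can be partitioned into $K=(2r+3)p$ intervals, called *blocks*, and each block can be assigned an *owner* $i\in\{1,\ldots,p\}$, so that the letters of $w(x)$ in the block depend only on $x_i$.

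*Proof.* The number and the length of the rows are independent of $x$ and polynomial in $q$.

Only the letters involving $\top$ or $\bot$ depend on $x$. In $X(\tau(x))$ they occur in $r+2$ rows, namely those whose upper track is the halting configuration or one of $z_0,\ldots,z_r$. After $\#$ they occur in the reversed copies of the $r+1$ rows $z_0,\ldots,z_r$. In each of these $2r+3$ rows, segment $i$ depends only on $x_i$. Take the codes of these segments as the blocks, and extend them over the remaining positions, whose letters do not depend on $x$. ∎

### 3.4. Bounded conjectures cannot generate $L_*$

A conjecture need not parse $w(x)$ in the way the targets do. We show that, however it does so, there are two owners whose blocks it never compares directly.

**LEMMA 11.** Let $H$ be an MCFG with $s$ rules and width at most $f$. Suppose that, for all $x\in V^p$, $w(x)\in L(H)$ if and only if $x_1+\cdots+x_p=0$. Then

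$$m\le 8Kf\big(\log(s+2)+2f\log(\ell+1)\big).$$

*Proof.* For each $x$ with sum zero, fix a derivation tree of $w(x)$ whose nodes are labeled by rules. A node $v$ has at most $f$ children and derives a tuple of at most $f$ strings. These strings occupy disjoint, possibly empty, intervals of $w(x)$. Let $I(v)$ be the union of those intervals. Each position of $w(x)$ is *written* by exactly one node, namely the node whose rule supplies the terminal in that position.

*Cutting the tree.* Mark the first and last position of each block. Call $v$ *live* if $I(v)$ contains a marked position. Call $v$ *special* if it writes a marked position or has at least two live children.

At most $2K$ nodes write marked positions. The live nodes form a tree, and each leaf of that tree writes a marked position. Hence fewer than $2K$ nodes have two or more live children, and fewer than $4K$ nodes are special. Deleting the special nodes from the derivation tree leaves at most $4Kf$ connected components, which we call *pieces*.

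At most one special node has its parent in a given piece. If there were two, their lowest common ancestor would lie in the piece and have two live children, so it would be special.

Consequently, a piece with top node $u$ writes the positions $I(u)-I(v)$ if a special node $v$ hangs from it, and the positions $I(u)$ otherwise. This set is a union of at most $2f$ intervals. It contains no marked position, so each of these intervals lies within one block.

Say that a piece *links* two distinct owners if it writes in a block of each. A piece links fewer than $2f^2$ pairs. The total number of linked pairs is therefore less than

$$8Kf^3=8(2r+3)f^3p=\binom p2 .$$

So some pair of owners is linked by no piece.

*Counting skeletons.* The *skeleton* of the derivation tree is the ordered tree obtained by contracting each piece to one node. Label each special node with its rule and its intervals. Label each contracted piece with its number of children, which is 0 or 1, and with the intervals of its top node. The skeleton determines the positions written by each piece, and hence the linked pairs.

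A skeleton has at most $8Kf$ nodes, and each label is specified by one of at most $(s+2)(\ell+1)^{2f}$ possibilities. Labels determine numbers of children. Thus the preorder list of labels determines the skeleton, and no such list is a proper prefix of another. The number of skeletons is therefore at most

$$\big((s+2)(\ell+1)^{2f}\big)^{8Kf}.\tag{2}$$

*Exchanging pieces.* Fix a skeleton and an unlinked pair $\{i,j\}$ for it. Suppose that two distinct tuples $x,x'$ with sum zero have this skeleton and agree outside the coordinates $i$ and $j$. Then $x_j\ne x'_j$. Let $y$ be $x$ with $x_j$ replaced by $x'_j$, so that the sum of $y$ is not zero. By Lemma 10, $w(y)$ agrees with $w(x)$ outside the blocks owned by $j$, and it agrees with $w(x')$ outside the blocks owned by $i$.

Build a new tree on the common special nodes. Take a piece from the tree of $x'$ if it writes in a block owned by $j$, and from the tree of $x$ otherwise. The result is a derivation tree, because the nonterminals at which a piece is attached are fixed by the adjacent special rules or by the start symbol.

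Since $\{i,j\}$ is unlinked, every chosen piece writes, in its original tree, exactly the letters that $w(y)$ has in those positions. The same is true of each special node, because it writes the same letters in the same positions of both $w(x)$ and $w(x')$.

If the tuples supplied to a rule or a piece are replaced by tuples with the same component lengths, the letters that it writes stay in place. By induction from the leaves, each node of the skeleton therefore derives, in the new tree, the substrings of $w(y)$ in its recorded intervals. At the root this gives $w(y)\in L(H)$, which contradicts the assumption on $H$.

It follows that the zero-sum tuples with a given skeleton are determined by $p-2$ of their coordinates. Each skeleton thus accounts for at most $|V|^{p-2}$ of the $|V|^{p-1}$ zero-sum tuples, so there are at least $|V|=2^m$ skeletons. Comparing this with (2) proves the lemma. ∎

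**LEMMA 12.** For fixed $d$ and sufficiently large $q$, every MCFG with at most $2^f$ rules and width at most $f$ disagrees with $L_*$ on some string of length $\ell$.

*Proof.* By Lemma 7, no $w(x)$ belongs to $D$. So an MCFG that agrees with $L_*$ on all strings of length $\ell$ satisfies the assumption of Lemma 11. We have $K=O(r^{3d+2})$, $f=r^d$ and $\log(\ell+1)=O(\log r)$. The lemma then gives $m=O(r^{5d+2}\log r)$, whereas $m=\Theta(r^{5d+3})$. ∎

### 3.5. Query complexity

*Proof of Theorem 4.* Given $n$, let $q$ be the largest power of 2 with $Cq\le n$. Then $q>n/(2C)$. For large $n$ we have $r\ge (n\log n)/(4C)$, and in particular $r\ge n$. Put $\gamma=1/(16C)$, so that $n^{\gamma n}\le2^{r/4}$.

Take the family $(L_h)_{h\in\mathbb F}$ and the length $\ell$ of Lemma 10. Part 1 was shown in Section 3.3.

For a conjecture $H$ with $L(H)\ne L_*$, fix a shortest string $z(H)$ in $L(H)\triangle L_*$. Since $n^d\le f$, Lemma 12 shows that $z(H)$ exists and has length at most $\ell$ whenever $H$ is $(n,d)$-bounded.

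The teacher for $L_h$ answers membership queries correctly. Given a conjecture $H$, it returns $z(H)$ if $H$ is $(n,d)$-bounded and $z(H)\notin L_h\triangle L_*$. In that case $z(H)$ is a counterexample for $L_h$. It is also a shortest one, because $L_h$ and $L_*$ agree on all strings shorter than $\ell$. In every other case the teacher returns some shortest counterexample, or *yes* if there is none. This proves part 2.

For part 3, fix the learner's random choices. Consider a *reference run* in which membership queries are answered according to $L_*$ and each conjecture $H$ is answered by $z(H)$. Stop this run after $\lfloor n^{\gamma n}\rfloor$ queries, or just before the first conjecture that is not $(n,d)$-bounded. Let $R$ be the set of strings queried or returned during the run. Then $R$ does not depend on $h$, and $|R|\le 2^{r/4}$.

By Lemma 9, the probability over $h$ that $R$ meets $L_h\triangle L_*$ is at most

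$$2^{r/4}\cdot2^{-r/2}\le n^{-\gamma n}.$$

For every other $h$, induction on the queries shows that the teacher for $L_h$ gives exactly the answers of the reference run. In that run, every conjecture receives a counterexample of length at most $\ell$. Averaging over the learner's random choices completes the proof. ∎

*Proof of Corollary 5.* Suppose there is a polynomial time learner, and apply Theorem 4 with $d=1$. While all counterexamples have length at most $\ell$, the learner's running time is bounded by a polynomial in $n$. For large $n$, it then makes fewer than $n^{\gamma n}$ queries, and all its conjectures are $(n,1)$-bounded. On the event of part 3, induction on the queries shows that it never receives a longer counterexample and that no conjecture is accepted. So it fails with probability at least $1-n^{-\gamma n}$. ∎

### 3.6. Other representations of hypotheses

Theorem 4 concerns conjectures given as grammars. Under a cryptographic assumption, Lemma 7 also excludes every other efficiently evaluable representation.

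In *prediction with membership queries*, the learner is given bounds on the size of the target and the length of examples. It receives labeled examples from an unknown distribution and may ask membership queries. It must then classify a fresh example with a prescribed small error probability. Angluin and Kharitonov (1995) prove that Boolean formulas are not predictable in polynomial time in this model, provided that at least one of the following is intractable: deciding quadratic residuosity modulo a composite, inverting RSA, or factoring Blum integers.

**THEOREM 13.** Under any one of these three assumptions, forked grammars with $D$ as a branch are not predictable with membership queries in polynomial time.

*Proof.* Let $\varphi$ be a formula in $t$ variables with at most $k$ leaves, with negations only at the leaves. For $u\in\{0,1\}^t$, let $\tau_u$ be the tableau with $k$ rows, all equal to $u$.

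As in Pitt and Warmuth (1990), a DFA can evaluate $\varphi$ from repeated copies of its input. In left-to-right short-circuit evaluation, the current leaf and its value determine either the result or a later leaf to be examined. At least one such step can be made in each row. By also counting rows and columns, and comparing each row with the next, a DFA with $O(k^2t)$ states accepts $X(\tau)$ exactly when $\tau=\tau_u$ for some $u$ with $\varphi(u)=1$. By Lemma 7,

$$L_\varphi=D\cup\{\omega(\tau_u)\mid\varphi(u)=1\}$$

has a forked grammar of polynomial size with $D$ as a branch.

A predictor for $L_\varphi$ yields one for $\varphi$. Replace each example $u$, including the one to be classified, by $\omega(\tau_u)$. This preserves labels. Answer a membership query $z$ with *yes* if $z\in D$, with the result of querying $\varphi(u)$ if $z=\omega(\tau_u)$, and with *no* otherwise. All these steps take polynomial time. ∎

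## 4. Conclusion

We have shown that the determinism required in Ishizaka's theorem cannot be relaxed by even one production. With one binary choice at the start of a derivation, learning with $(n,d)$-bounded conjectures takes $n^{\Theta(n)}$ queries. The difficulty lies in assigning positive strings to branches. Since $D$ is known, Proposition 3 shows that membership queries for the single nonterminal $S_2$ would make our targets learnable in polynomial time.

Some restriction on conjectures is necessary in Theorem 4. The majority vote of any collection of the languages $L_h$ is the union of $D$ and a finite set, and so it is context-free. With CFGs of unlimited size, the halving strategy therefore learns our family in $O(n\log n)$ queries. We have not determined the best constant $\gamma$.

The construction depends on the overlap of the two branches, since $D$ conceals the unknown branch by covering its inconsistent strings. The proof thus says nothing about unambiguous forked grammars, whose branches are disjoint. We leave open whether those are learnable in polynomial time.

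## Notes

1. This is the criterion in Ishizaka's Theorem 6. It matters that the bound holds throughout the run. Otherwise a learner could search exhaustively and then pay for the search by provoking a long counterexample. See Angluin (1990) and Nakanishi, Seki and Kasami (1994).
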